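# Limits of Borrowing Across Outcomes in Gaussian Longitudinal Regression with Unknown Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Joint smoothing of longitudinal outcomes uses their correlation to sharpen the mean curves, but that correlation changes with time and must be learned from the data. This paper determines how much can be gained in a Gaussian model with a fixed number of independent random visit times per subject. The target outcome is accompanied by $r$ outcomes with smoother means. The regression of its error on theirs has a bounded coefficient and residual standard deviation at most $\tau$. We find the minimax rate, uniformly in $\tau\in[0,1]$, for every Hölder exponent in $[0,1]$ of this coefficient. If the coefficient is only continuous and $\tau=0$, the univariate rate improves by a power of $n$ when $r=1$, by a power of $\log n$ when $r=2$, and not at all when $r\ge3$. We also find the exact minimax constant for a merely continuous coefficient, fixed positive residual variance, uniform visit times, standardized auxiliary errors and a Sobolev target. The supremum over $\tau$ of the efficiency relative to univariate smoothing is then $\pi^2/(r-2)$ for $3\le r\le7$ and $(r-3)/(r-5)$ for $r\ge8$.

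Keywords: Fisher Information, Longitudinal Data, Minimax Lower Bound, Multivariate Regression, Pinsker Constant.

## 1 Introduction

When several outcomes are recorded at each visit of a longitudinal study, their errors are usually correlated. An outcome with a smooth mean reveals its own errors accurately, and these can be used to remove noise from an outcome with a rougher mean. This paper asks how far the idea can be taken when the covariance is an unknown function of time.

The question comes from Xiang, Qiu and Pu (2013). They proposed a multivariate local polynomial estimator with one bandwidth per outcome and a kernel estimate of the covariance, and applied it to four outcomes of the Framingham Heart Study. In their simulations, correlation improves the estimates of the rough components. Their theory requires the covariance only to be continuous in the visit times, and it gives the univariate convergence rates. It leaves open whether those rates can be beaten, and how large the gain can be when they cannot.

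Several lines of research are related. Welsh and Yee (2006) derived the bias and variance of local smoothers for vector responses. For one longitudinal outcome, Chen, Fan and Jin (2008) studied linear minimax efficiency, and Cai and Yuan (2011) and Patilea and Saidi (2026) obtained minimax rates. Matsuda (2022) extended the theorem of Pinsker (1980) to vector responses with known noise covariance. If the auxiliary means are known, our model becomes a varying coefficient model. There, Fan and Zhang (1999) showed that a smoother coefficient can be estimated as well as if the others were known, when the noise level is fixed and all coefficients are twice differentiable. Wang et al. (2008) and Shen et al. (2020) treated the reverse of our question, the effect of a rough mean on variance estimation. To our knowledge, the minimax effect of a rough covariance on borrowing across outcomes has not been determined.

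We determine it for Gaussian errors and smoother auxiliary means. The answer depends on the number of outcomes, because correlation can help even where it cannot be learned. At a visit where all auxiliary errors happen to be small, their contribution to the target error is small whatever the coefficient is. Graham and Powell (2012) use units with nearly unchanged regressors in a similar way in panel data. Our exact constant builds on the least information principle of Huber (1964) and on the link between incidental parameters and mixtures (cf. Bickel and Klaassen, 1986).

Section 2 describes the model and an estimator. Section 3 states the rates and constants, and Section 4 evaluates the constants. Section 5 discusses limitations. All proofs are in the appendix.

## 2 Model and Proposed Method

Each of $n$ independent subjects is seen at $J$ times $t_{i1},\ldots,t_{iJ}$. All times are independent with a density on $[0,1]$ that lies between $1/\kappa$ and $\kappa$. The response has $q=r+1$ components, a target $y_{ij}\in R$ and auxiliary outcomes $x_{ij}\in R^r$, with

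$$x_{ij}=\mu(t_{ij})+\xi_{ij},\qquad y_{ij}=m(t_{ij})+a(t_{ij})^T\xi_{ij}+e_{ij}.\tag{1}$$

Given the times, the errors of a subject are jointly Gaussian with mean zero, and their covariance is a continuous function of $(t_{i1},\ldots,t_{iJ})$. At a single visit, $\xi_{ij}$ and $e_{ij}$ are independent, with covariance $\Gamma(t_{ij})$ and variance $\omega^2(t_{ij})$. Thus $a(t)$ is the regression coefficient of the target error on the auxiliary errors. Correlation between visits is not otherwise restricted.

Let $\mathcal H(s)$ consist of the functions on $[0,1]$ whose derivatives of orders $0,\ldots,p=\lceil s\rceil-1$ are bounded by $L$, the last being $(s-p)$-Hölder with constant $L$. Our conditions are as follows.

(C1) $m\in\mathcal H(s)$, and each component of $\mu$ is in $\mathcal H(\beta)$, where $\beta>s>0$.

(C2) The eigenvalues of $\Gamma(t)$ lie in $[1/\kappa,\kappa]$, and $\omega(t)\le\tau$, where $0\le\tau\le1$.

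(C3) The function $a$ is continuous, $|a(t)|\le1$, and $|a(t)-a(t')|\le2|t-t'|^\alpha$, where $0\le\alpha\le1$.

For $\alpha=0$ the last inequality is automatic, and only boundedness and continuity remain. Define

$$R_n=\inf_{\widehat m}\ \sup\ E\int_0^1\{\widehat m(t)-m(t)\}^2dt,$$

where the supremum is over all models satisfying (C1)–(C3). Let $R_n^o$ be the same quantity when the estimator may depend on the true covariance.

We write $\gamma=2s/(2s+1)$ and $\eta=n^{-\alpha}$. With the target outcome alone, the minimax rate is $n^{-\gamma}$ for every $\tau$ (Stone, 1982). In results about $R_n$ and $R_n^o$, the constants $c$, $C$ and those implicit in $\asymp$ may depend on $(r,J,s,\beta,\alpha,L,\kappa)$, but not on $n$ or $\tau$. The coordinate vectors of $R^r$ are $u_1,\ldots,u_r$, and $u_0=0$.

For $Z\sim N(0,I_r)$, let $\rho_n$ be the root of the increasing equation

$$\Psi(\rho):=n\rho^{1/s}\,E\left\{\frac{\rho^2}{\rho^2+\tau^2+\eta^2|Z|^2}\right\}=1.\tag{2}$$

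Put $h=\rho_n^{1/s}$ and $\sigma^2=\rho_n^2+\tau^2$. Since $J$ is fixed, one visit per subject is enough to attain the optimal rate. Write $(t_i,x_i,y_i)$ for the visit with $j=1$, and split the subjects into three nearly equal parts.

*Step 1.* From part 1, compute a local polynomial estimator $\widehat\mu$, truncated at $\pm L$, with the standard bound

$$\sup_tE|\widehat\mu(t)-\mu(t)|^2\le Cn^{-2\beta/(2\beta+1)}.\tag{3}$$

*Step 2.* For $l=0,\ldots,r$, consider the subjects in part 1 with $|x_i-u_l|\le1/(4\sqrt r)$, and select the one whose time is nearest to $t$. Fit an affine function of $x$ exactly through the $r+1$ selected pairs $(x_i,y_i)$. Let $\widehat a(t)$ be its slope, projected onto the unit ball. If a selection is impossible, put $\widehat a(t)=0$.

*Step 3.* In parts 2 and 3, compute $z_i=x_i-\widehat\mu(t_i)$ and $\widetilde y_i=y_i-\widehat a(t_i)^Tz_i$. Give observation $i$ the weight $w_i=w(z_i)$, where

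$$w(z)=\frac{\sigma^2}{\sigma^2+\eta^2|z|^2}\,1(|z|\le1),\qquad \bar w=\int w(z)\,dz.\tag{4}$$

For $k\ge0$ with $h_k=2^kh\le1$, let $U_i=(1,v_i,\ldots,v_i^p)^T$ with $v_i=(t_i-t)/h_k$, and let

$$G_k=\frac1{n\bar wh_k}\sum_{|t_i-t|\le h_k}w_iU_iU_i^T.$$

The sum runs over part 2 for even $k$ and over part 3 for odd $k$. Take the first $k$ for which the smallest eigenvalue of $G_k$ is at least a small constant $c_1$, specified in the proof. Then $\widehat m(t)$ is the intercept of the corresponding weighted regression of $\widetilde y_i$ on $U_i$. If there is no such $k$, put $\widehat m(t)=0$.

The error left in $\widetilde y_i$ has size roughly $\sigma+\eta|z_i|$, so (4) is an inverse variance weight. Because $E|Z|^{-2}$ is infinite exactly when $r\le2$, the three cases $r=1$, $r=2$ and $r\ge3$ behave differently.

## 3 Asymptotic Properties

We begin with the rates. Let $\ell_n=\log\{2+\min(n,\eta/\tau)\}$, with $\eta/0=\infty$, and define

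$$O_n=n^{-2\beta/(2\beta+1)}+n^{-2s}+\Big(\frac{\tau^2}{n}\Big)^{\gamma},\qquad
\Pi_n=\begin{cases}(\tau\eta/n)^\gamma+(\eta/n)^{2s/(s+1)},&r=1,\\[2pt]
\{\eta^2/(n\ell_n)\}^\gamma,&r=2,\\[2pt]
(\eta^2/n)^\gamma,&r\ge3.\end{cases}$$

**Proposition 1** In model (1) under (C1)–(C3), the following hold uniformly in $n\ge3$ and $\tau\in[0,1]$.

(i) With known covariance, $R_n^o\asymp O_n$.

(ii) With unknown covariance, $R_n\asymp O_n+\Pi_n$, and the estimator of Section 2 attains this rate.

The term $\Pi_n$ is the price of not knowing the covariance. The next result says when it is negligible, and what remains under continuity alone.

**Corollary 1** Assume the conditions of Proposition 1.

(i) The ratio $R_n/R_n^o$ is bounded over all $n\ge3$ and $\tau\in[0,1]$ if and only if

$$\alpha\ge\alpha^*:=\min\left\{s,\ \frac{\beta-s}{2s(2\beta+1)}\right\}.$$

(ii) If $\alpha=0$ and $\tau=0$, then

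$$R_n\asymp\begin{cases}n^{-2\beta/(2\beta+1)}+n^{-2s/(s+1)},&r=1,\\ (n\log n)^{-\gamma},&r=2,\\ n^{-\gamma},&r\ge3.\end{cases}$$

Consider $s=2$, which corresponds to local linear smoothing. In the setting of (ii), a target with one auxiliary outcome inherits the full rate of that outcome. With three auxiliary outcomes, no method beats $n^{-4/5}$, although the multiple correlation is perfect. More outcomes give a worse bound because the assumption that $r$ errors jointly explain the target error becomes weaker as $r$ grows. By (i), the exponent $\alpha=1/8$ removes the loss for every $r$ and $\beta$.

We next turn to constants, with nonsingular covariance. Replace (C1)–(C3) by the following condition.

(C4) The visit times are uniform, $\Gamma\equiv I_r$, and $\omega\equiv\tau$ for a fixed $\tau>0$. The function $a$ is continuous with $|a|\le1$. The trigonometric coefficients of $m$, indexed by signed frequency, satisfy $\sum_j|2\pi j|^{2s}\theta_j^2\le Q$, where $s\ge1$. The components of $\mu$ are in $\mathcal H(\beta)$, where $\beta>s$.

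Let $\bar R_n$ be the minimax risk under (C4). Write $\mathcal I(X)$ for the Fisher information for location of a real random variable $X$. Let $A$, $Z\sim N(0,I_r)$ and $e\sim N(0,1)$ be independent, where $A$ has a distribution $G$ on the closed unit ball of $R^r$. Define

$$F(G)=E\,\mathcal I(A^TZ+\tau e\mid Z),\qquad F_r(\tau)=\inf_GF(G).\tag{5}$$

Pinsker's constant is $P=\{Q(2s+1)\}^{1/(2s+1)}[s/\{\pi(s+1)\}]^{\gamma}$.

**Proposition 2** In model (1) under (C4), the following hold as $n\to\infty$.

(i) The minimax risk satisfies $\bar R_n\sim P\{nJF_r(\tau)\}^{-\gamma}$.

(ii) The minimax risk is asymptotic to $P\{(1+\tau^2)/(nJ)\}^\gamma$ if only the target outcome is used, and to $P\{\tau^2/(nJ)\}^\gamma$ if $a$ is known.

(iii) Suppose an estimator is linear in all the responses, with weights depending only on the visit times and on an independent finite sample of times and errors from the same model. Its maximum risk is at least $\{1+o(1)\}P\{(1+\tau^2)/(nJ)\}^\gamma$.

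Part (iii) covers the estimator of Xiang, Qiu and Pu (2013) with nonrandom bandwidths and a covariance estimated from such an independent sample. In the worst case, that estimator gains nothing over univariate smoothing. By (i) and (ii), the best estimator has efficiency

$$\mathcal E_r(\tau)=(1+\tau^2)F_r(\tau).$$

This is the factor by which a univariate analysis must enlarge its sample to achieve the same risk. Its behavior under strong correlation can be found explicitly.

**Proposition 3** The efficiency under (C4) has the following properties.

(i) As $\tau\to0$, $\mathcal E_1(\tau)\asymp1/\tau$ and $\mathcal E_2(\tau)\sim\pi^2\log(1/\tau)$.

(ii) For $r\ge3$,

$$\sup_{\tau>0}\mathcal E_r(\tau)=\lim_{\tau\to0}\mathcal E_r(\tau)=g_r:=\begin{cases}\dfrac{\pi^2}{r-2},&3\le r\le7,\\[8pt]\dfrac{r-3}{r-5},&r\ge8.\end{cases}\tag{6}$$

Moreover, $1/F_r(\tau)\ge\tau^2+1/g_r$ for every $\tau>0$.

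With known covariance the efficiency would be $1+\tau^{-2}$ for every $r$. The change of formula in (6) has a geometric cause. The least informative density on $[-1,1]$ is $\cos^2(\pi x/2)$ (Huber, 1974; Bickel, 1981). The proof shows that it is a marginal of a spherically symmetric distribution on the unit ball exactly when $r\le7$. From $r=8$ onward, the uniform distribution on the sphere is least favorable in the limit.

## 4 Numerical Illustration

Table 1 evaluates Proposition 3 for $s=2$. The entries come from the formulas, not from simulation. The risk ratio $\mathcal E_r(\tau)^{-4/5}$ compares the best multivariate estimator with the best univariate one. Under (C4) the largest multiple correlation is $(1+\tau^2)^{-1/2}$. The last row sets it to 0.8 and reports the lower bound $(0.36+0.64/g_r)^{4/5}$, rounded down.

Table 1: Limits on the asymptotic minimax gain under (C4).

| Number of outcomes $q$ | 4 | 5 | 6 | 7 | 8 | 9 | 20 |
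|---|---|---|---|---|---|---|---|
| Supremum of the efficiency | 9.87 | 4.93 | 3.29 | 2.47 | 1.97 | 1.67 | 1.14 |
| Infimum of the risk ratio | 0.160 | 0.279 | 0.386 | 0.486 | 0.580 | 0.665 | 0.899 |
| Lower bound on the risk ratio at correlation 0.8 | 0.50 | 0.56 | 0.62 | 0.68 | 0.73 | 0.78 | 0.93 |

With known covariance, the ratios in the last two rows would be 0 and 0.44 for every $q$. With twenty outcomes and a merely continuous covariance, the minimax risk falls by at most about ten percent, however strong the correlation is.

## 5 Concluding Remarks

For the Gaussian model (1), the results give the best possible rate of joint smoothing and, under (C4), its best possible constant. The bounds for $\alpha=0$ concern performance that is uniform over continuous covariances. They do not prevent one fixed covariance from being learned as $n$ grows. The upper bounds for $\alpha=0$ never use the fact that subjects share a covariance, so these rates and constants remain valid when each subject has its own.

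Some questions remain open. First, the estimators are tuned using the parameters of the class, and data-driven tuning is not studied here. Second, $J$ and $r$ are fixed, and we take the worst case over correlation between visits, so gains from a particular serial structure are not measured. Third, the upper bounds use the symmetry of the errors, and skewed errors may lead to different rates.

## Appendix

We use the following standard facts (Huber, 1981, Chapter 4; Stam, 1959). The information $\mathcal I(X)$ is the supremum of $E\{2\psi'(X)-\psi^2(X)\}$ over smooth compactly supported $\psi$. It is therefore convex and weakly lower semicontinuous in the distribution. For independent $X$ and $Y$,

$$1/\mathcal I(X+Y)\ge1/\mathcal I(X)+1/\mathcal I(Y).\tag{A.1}$$

The squared Hellinger distance $H^2=\int(\sqrt{dP_1}-\sqrt{dP_2})^2$ between $X$ and $X+v$ is at most $\min\{2,v^2\mathcal I(X)/4\}$. In all lower bounds, the $nJ$ visits are independent, $\Gamma\equiv I_r$ and $\omega\equiv\tau$.

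**Lemma 1** Let $\mu=0$, and let $G$ be a distribution on the unit ball. Define the *mixture model* by replacing the values $a(t_{ij})$ in (1) with independent draws from $G$. For every estimator and every $m$, the supremum of the risk over continuous $a$ with $|a|\le1$ is at least the risk in the mixture model.

*Proof.* Divide $[0,1]$ into $K$ equal cells. Let $\chi_K$ be continuous with values in $[0,1]$, zero at the cell endpoints, and equal to one outside a set of measure $1/K$. On cell $b$, put $a=\chi_KA_b$, with independent $A_b\sim G$. With probability tending to one as $K\to\infty$, all visit times lie in different cells and have $\chi_K=1$. Given such times, the data follow the mixture model. Average the risk over $a$, restrict it to this event, and apply Fatou's lemma. ∎

### Proof of Proposition 1

*Order of $\rho_n$.* Integration in polar coordinates gives

$$\left\{E\frac1{\sigma^2+\eta^2|Z|^2}\right\}^{-1}\asymp\sigma^2+\begin{cases}\sigma\eta,&r=1,\\ \eta^2/\log(2+\eta/\sigma),&r=2,\\ \eta^2,&r\ge3.\end{cases}$$

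By (2), the left side equals $n\rho_n^{2+1/s}$, and $\rho_n\ge n^{-s}$. We claim that

$$\rho_n^2\asymp n^{-2s}+(\tau^2/n)^\gamma+\Pi_n.\tag{A.2}$$

For $r\ne2$, use $\sigma\asymp\rho_n+\tau$. Each term on the right of the preceding display then has degree below $2+1/s$ in $\rho_n$. Hence $\rho_n$ has the order of the largest root obtained by keeping one term, which gives (A.2).

For $r=2$, the terms involving $\eta$ can be dropped from both displays if $\alpha\ge s$ or $\tau\ge\eta$. Otherwise, bounding the logarithm below by $\log2$ gives

$$n^{-s}\le\rho_n\le C\eta\,n^{-(s-\alpha)/(2s+1)}.$$

Thus $\log(2+\eta/\rho_n)\asymp\log n$ and $\log(2+\eta/\sigma)\asymp\ell_n$, which again gives (A.2). If $\eta$ is replaced by zero in (2), then (A.2) holds without $\Pi_n$.

The ratio $(1+\alpha)/(s+1)$ lies between $1$ and $(1+2\alpha)/(2s+1)$, and $\tau\eta\le\tau^2+\eta^2$. Together with the definition of $\alpha^*$, these facts give

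$$\Pi_n\le C\{O_n+(\eta^2/n)^\gamma\},\qquad O_n\asymp\{(\tau^2+n^{-2\alpha^*})/n\}^\gamma.\tag{A.3}$$

Also $\alpha^*<1/2$, because $\alpha^*\le s$ and $\alpha^*<1/(4s)$.

*Upper bounds.* In Step 2, the matrix of differences between the selected $x$ values and the one selected for $l=0$ is within $1/2$ of the identity in operator norm. We have $y_i=b(t_i)+a(t_i)^Tx_i+e_i$, where $b=m-a^T\mu$. Both $a$ and $b$ are Hölder of order $\min(\alpha,s)$.

For $v\le1$, the probability that no eligible time lies within $v$ of $t$ is at most $e^{-cnv}$. The selection depends only on the pairs $(t_i,x_i)$, so each selected $e_i$ has second moment at most $\tau^2$. Therefore

$$\sup_tE|\widehat a(t)-a(t)|^2\le C(\eta^2+n^{-2s}+\tau^2)\le C(\eta^2+\sigma^2).\tag{A.4}$$

Condition on part 1, and put $d=\mu-\widehat\mu$, which is bounded. Given $t_i$, the vector $z_i$ is $N(d(t_i),\Gamma(t_i))$. On the unit ball, its density is bounded above and below, and it differs from an even function by at most $C|d(t_i)|$. Consequently

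$$E(w_i\mid t_i)\asymp\bar w,\qquad |E(w_iz_i\mid t_i)|\le C\bar w|d(t_i)|,\qquad w_i|z_i|^2\le\frac{\sigma^2}{\sigma^2+\eta^2}.\tag{A.5}$$

The fraction in (4) decreases in $|z|$, so $\bar w\asymp E\{\sigma^2/(\sigma^2+\eta^2|Z|^2)\}$. By (2),

$$n\bar wh\asymp\sigma^2/\rho_n^2\ge1.\tag{A.6}$$

The window $[t-h_k,t+h_k]\cap[0,1]$ has length at least $h_k$. By (A.5), we can therefore fix $c_1>0$ such that the smallest eigenvalue of $EG_k$ is at least $2c_1$. Each entry of $G_k$ is a sum of independent terms bounded by $1/(n\bar wh_k)$, with total variance at most $C/(n\bar wh_k)$. By Bernstein's inequality and (A.6), stage $k$ fails its eigenvalue test with probability at most $C\exp(-c2^k)$.

Let $m_t$ be the Taylor polynomial of $m$ of degree $p$ at $t$, and put

$$D_i=\widetilde y_i-m_t(t_i)=(m-m_t-a^Td)(t_i)+(a-\widehat a)(t_i)^Tz_i+e_i.$$

If stage $k$ is used, then $|\widehat m(t)-m(t)|\le|S_k|/c_1$, where $S_k=(n\bar wh_k)^{-1}\sum w_iU_iD_i$ is summed over the same observations as $G_k$. For $|t_i-t|\le h_k$, (A.5) and $w_i\le1$ give

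$$|E(w_iD_i\mid t_i)|\le C\bar w\{h_k^s+|d(t_i)|\},$$

$$E(w_i^2D_i^2\mid t_i)\le C\bar w\left\{h_k^{2s}+|d(t_i)|^2+\frac{\sigma^2|a(t_i)-\widehat a(t_i)|^2}{\sigma^2+\eta^2}+\tau^2\right\}.$$

Add the squared mean and the variance of $S_k$, and average over part 1. By (3), (A.4) and (A.6),

$$E|S_k|^2\le C\{4^{sk}\rho_n^2+n^{-2\beta/(2\beta+1)}\}.$$

Stage $k\ge1$ is used only if stage $k-1$ fails. Given part 1, that event is independent of $S_k$, and our bound on its probability is nonrandom. All stages fail with probability at most $Ce^{-c/h}\le C\rho_n^2$. Since $\sum_k4^{sk}\exp(-c2^k)<\infty$,

$$\sup_tE\{\widehat m(t)-m(t)\}^2\le C\{\rho_n^2+n^{-2\beta/(2\beta+1)}\}.$$

With (A.2), this proves the upper bound in (ii). For (i), use the same argument with $\widehat a=a$ and $\eta=0$.

*Lower bound from the auxiliary means.* Take $a\equiv u_1$, $m=g$ and $\mu=gu_1$, where $g$ ranges over a small multiple of $\mathcal H(\beta)$ contained in $\mathcal H(s)$. The distribution of $y$ given $(t,x)$ does not depend on $g$. The problem is thus ordinary Gaussian regression for $g$, and $R_n\ge R_n^o\ge cn^{-2\beta/(2\beta+1)}$ (Stone, 1982).

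*Lower bound from the covariance.* Let $0<\alpha<1/2$ and $\mu=0$, and index the visits by $i=1,\ldots,nJ$. With $\Lambda(v)=(1-|v|)_+$, put

$$a(t)=c_0\sum_{j\ge0}2^{-j\alpha}\sum_{k=0}^{2^j}A_{jk}\Lambda(2^jt-k).$$

All coordinates of the vectors $A_{jk}$ are independent with density $\cos^2(\pi x/2)$ on $[-1,1]$, whose information is $\pi^2$. The inner sum is bounded by $\sqrt r$ and has Lipschitz constant at most $2^{j+1}\sqrt r$. Since $\sum_j2^{-j\alpha}\min(1,2^jv)\le Cv^\alpha$, every realization satisfies (C3) for small $c_0$.

Let $\delta_i$ be the distance from $t_i$ to the nearest other time. Let $j_i$ be the least $j$ with $2^{1-j}\le\delta_i$, and choose $k_i$ with $\Lambda(2^{j_i}t_i-k_i)\ge1/2$. This hat function vanishes at all other visit times. Reveal to the statistician every coefficient except the $nJ$ vectors $A_{j_ik_i}$.

Given the times, the $\xi_i$ and the revealed coefficients, the $y_i$ are independent. Apart from a known shift,

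$$y_i=m(t_i)+b_iA_{j_ik_i}^T\xi_i+e_i,\qquad b_i\ge c\delta_i^\alpha.$$

By (A.1), the noise in this equation has information at most $C/(\tau^2+\delta_i^{2\alpha}|\xi_i|^2)$.

Divide $[0,1]$ into $K$ equal cells and put $\rho=K^{-s}$. For $\theta\in\{-1,1\}^K$, let

$$m_\theta(t)=\rho\sum_{b=1}^K\theta_b\phi(Kt-b+1).$$

Here $\phi\ne0$ is smooth, supported in $(0,1)$, and small enough that $m_\theta\in\mathcal H(s)$. The conditioning variables have a distribution free of $\theta$. Changing the sign on one cell $B$ therefore changes the distribution of the enlarged data by

$$\begin{aligned}H^2&\le C\sum_iE\left\{\frac{1(t_i\in B)\,\rho^2}{\rho^2+\tau^2+\delta_i^{2\alpha}|\xi_i|^2}\right\}\\
&\le C\sum_iE\left[1(t_i\in B)\{1+(n\delta_i)^{-2\alpha}\}\right]E\left\{\frac{\rho^2}{\rho^2+\tau^2+\eta^2|Z|^2}\right\}\le C\Psi(\rho).\end{aligned}$$

The last step uses $\Pr(\delta_i\le v\mid t_i)\le2\kappa nJv$ and $2\alpha<1$.

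For $c\le1$ we have $\Psi(c\rho_n)\le c^{1/s}$, and $\rho_n$ is bounded by (A.2). We can thus choose $K$ with $\rho\asymp\rho_n$ and $H^2\le1$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator of $\theta$ then makes at least $cK$ sign errors in expectation for some $\theta$. Hence $R_n\ge c\rho_n^2$.

For $\alpha=0$, apply Lemma 1 with $G$ the distribution of $A_{00}/\sqrt r$. The same calculation holds with $b_i=r^{-1/2}$.

For known covariance, take $a\equiv0$. The calculation holds with $b_i=0$ and $\eta=0$, and gives $R_n^o\ge c\{n^{-2s}+(\tau^2/n)^\gamma\}$. This completes (i).

Finally, if $\alpha\ge1/2$, then $\Pi_n\le CO_n$ by (A.3), and the lower bound in (ii) follows from (i). ∎

### Proof of Corollary 1

If $\alpha\ge\alpha^*$, then $\Pi_n\le CO_n$ by (A.3). If $\alpha<\alpha^*$, take $\tau=n^{-\alpha^*}$. Then $O_n\asymp(\tau^2/n)^\gamma$ and $\eta/\tau$ grows as a power of $n$, so $\Pi_n/O_n\to\infty$ for every $r$. Part (ii) follows by putting $\eta=1$ and $\tau=0$. ∎

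### Proof of Proposition 2

We first recall Pinsker's calculation (Tsybakov, 2009, Chapter 3). For a noise variance $\nu\to0$, let

$$\lambda_j=(1-|j/W|^s)_+,\qquad v_j=\nu(|W/j|^s-1)_+\quad(j\ne0),$$

with $\lambda_0=1$ and $W$ chosen so that $\sum_{j\ne0}|2\pi j|^{2s}v_j=Q$. Then $W\asymp\nu^{-1/(2s+1)}$, and

$$Q(2\pi W)^{-2s}+\nu\sum_j\lambda_j^2\ \sim\ \sum_{j\ne0}\frac{\nu v_j}{\nu+v_j}\ \sim\ P\nu^\gamma.\tag{A.7}$$

*Lower bound in (i).* We use the van Trees method of Belitser and Levit (1995). Fix $G$, pass to the mixture model by Lemma 1, and put $\nu=1/\{nJF(G)\}$.

Let $\theta_0=0$ and $\theta_j=\sqrt{v_j}X_j$. The $X_j$ are independent with a common smooth, compactly supported density satisfying $EX_j^2<1$ and $\mathcal I(X_j)\le1+\epsilon$. The data have information $1/\nu$ about each $\theta_j$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk for $\theta_j$ below by $\{1/\nu+(1+\epsilon)/v_j\}^{-1}$ when $v_j>0$.

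There are $O(W)$ nonzero numbers $|2\pi j|^{2s}v_j$, each $O(1/W)$. By Hoeffding's inequality, the prior mass outside the ellipsoid is at most $e^{-cW}$. We may restrict the problem to the part of the ellipsoid with $\theta_0=0$ and project estimators onto it. The loss is then bounded, so this mass is negligible. Sum over $j$, apply (A.7), and let $\epsilon\to0$ and $F(G)\to F_r(\tau)$.

*An estimator for a group of observations.* For a vector $a$ in the unit ball, let $E_a$ refer to $(Y,Z)$ with $Y=a^TZ+\tau e$. Primes will denote derivatives in the first argument. Integration by parts gives

$$F(G)=\sup_\psi\int E_a(2\psi'-\psi^2)\,dG(a),$$

where $\psi$ ranges over smooth compactly supported functions on $R^{1+r}$.

The expression is concave in $\psi$, and affine and continuous in $G$, which ranges over a weakly compact convex set. By the minimax theorem (Fan, 1953), for every $0<F_0<F_r(\tau)$ there is a $\psi$ with

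$$E_a(2\psi'-\psi^2)\ge F_0\qquad\text{for all }|a|\le1.\tag{A.8}$$

Such $F_0$ exist because the Cramér–Rao and Jensen inequalities give $F_r(\tau)\ge1/(1+\tau^2)$. Each $E_a$ is invariant under $(Y,Z)\mapsto(-Y,-Z)$. By concavity, we may take $\psi$ to be odd under this map.

For $k$ pairs $(Y_i,Z_i)$, with bars denoting averages, define

$$T=\bar Y+\frac{\overline{\psi(Y-\bar Y,Z)}}{\max(\widehat b,\,F_0/2)},\qquad\widehat b=\overline{\psi'(Y-\bar Y,Z)}.$$

This statistic is odd, Lipschitz, and equivariant under a common shift of the $Y_i$.

Suppose the pairs are independent with arbitrary coefficients $a_i$ in the unit ball. Let $b$ and $v$ be the averages of $E_{a_i}\psi'$ and $E_{a_i}\psi^2$. By (A.8), $b\ge F_0/2$ and $v/b^2\le(2b-F_0)/b^2\le1/F_0$.

The variables $\bar Y$, $\overline{\psi(Y,Z)}$ and $\widehat b-b$ are $O(k^{-1/2})$ in $L^4$, uniformly in the $a_i$. Moreover,

$$\overline{\psi(Y-\bar Y,Z)}=\overline{\psi(Y,Z)}-\widehat b\,\bar Y+O(\bar Y^2).$$

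It follows that $T-\overline{\psi(Y,Z)}/b$ is $O(1/k)$ in $L^2$. Hence

$$ET^2\le(1+\epsilon_k)/(kF_0),\tag{A.9}$$

where $\epsilon_k\to0$ does not depend on the $a_i$.

*Upper bound in (i).* We group the data before smoothing, as Brown, Cai and Zhou (2008) do with medians. Estimate $\mu$ from the visits with $j=1$ by a piecewise polynomial projection estimator. The standard uniform bound is

$$E\|\widehat\mu-\mu\|_\infty^2=O\{(\log n/n)^{2\beta/(2\beta+1)}\}=o(n^{-\gamma}).$$

Fix $k$. Order all $nJ$ times and form consecutive groups of size $k$, discarding the remainder. Cut $[0,1]$ at the last time of each group except the final one. This gives one interval $B_l$ per group. With $\Delta=\max_l|B_l|$, the distribution of uniform spacings gives

$$E\sum_l|B_l|^2\sim\frac{k+1}{nJ},\qquad E\Delta^b=O\{(\log n/n)^b\}\quad\text{for fixed }b>0.$$

On $B_l$, let $\widetilde m$ equal $T$ computed from the pairs $(y_{ij},x_{ij}-\widehat\mu(t_{ij}))$ of group $l$. Define the step function $N$ in the same way from the true errors $(y_{ij}-m(t_{ij}),\xi_{ij})$. Equivariance and the Lipschitz property give

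$$\|\widetilde m-m-N\|_2^2\le C\{\Delta^2\|m'\|_2^2+\|\widehat\mu-\mu\|_\infty^2\},$$

whose expectation is $o(n^{-\gamma})$. Since $T$ is odd and the errors are jointly symmetric, $N$ has mean zero given the times.

Put $\nu=(1+\epsilon_k)(1+1/k)/(nJF_0)$. The final estimator multiplies the trigonometric coefficients of $\widetilde m$ by $\lambda_j$. This filter is a contraction, so the remainder above stays negligible. Applied to $m$, it has squared bias at most $Q(2\pi W)^{-2s}$. Applied to $N$, it contributes

$$E\iint M(t-t')N(t)N(t')\,dt\,dt',\qquad M(t)=\sum_j\lambda_j^2\cos(2\pi jt).$$

By (A.9), the diagonal terms from groups with no repeated subject contribute at most $\{1+o(1)\}\nu\sum_j\lambda_j^2$. Two groups that share no subject contribute zero.

Every remaining term involves two distinct visits $t_{ij},t_{ij'}$ of one subject. The conditional second moments of $N$ are bounded, so given the times, this term is at most

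$$C\Delta^2\{|M(t_{ij}-t_{ij'})|+2\Delta\|M'\|_\infty\}.$$

There are $O(n)$ such pairs. Each difference is uniform modulo one, $\|M\|_2=O(W^{1/2})$, and $\|M'\|_\infty=O(W^2)$. By the Cauchy–Schwarz inequality, the expected total is

$$O\{W^{1/2}(\log n)^2/n+W^2(\log n)^3/n^2\}=o(n^{-\gamma}).$$

All these bounds are uniform under (C4), so (A.7) bounds the maximum risk by $\{1+o(1)\}P\nu^\gamma$. Letting $k\to\infty$ and then $F_0\uparrow F_r(\tau)$ proves (i).

*Part (ii).* For the upper bounds, replace $T$ by the group average of $Y_i$ or of $Y_i-a_i^TZ_i$, respectively. For the lower bounds, take $a\equiv u_1$ and $\mu=0$. The information per visit is $1/(1+\tau^2)$ without the auxiliary outcomes and $1/\tau^2$ with them.

*Part (iii).* Apply the proof of Lemma 1 to both samples together, with $G$ uniform on $\{u_1,-u_1\}$. In the mixture model, the extra sample is an independent randomization whose distribution is free of $m$. Given that sample and the times, the target errors have variance $1+\tau^2$ and are uncorrelated with one another and with every $x_{ij}$. The $x_{ij}$ have mean zero, so deleting their terms from the estimator cannot increase its risk. What remains has the same risk as it would under independent $N(0,1+\tau^2)$ errors. The lower bound in (ii), which also holds for randomized estimators, now applies. ∎

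### Proof of Proposition 3

The functional $F$ is convex and invariant under rotations, so we may restrict (5) to spherically symmetric $G$. Writing $A_1$ for the first coordinate of $A$, we then have

$$F(G)=E\{|Z|^{-2}\,\mathcal I(A_1+\tau e/|Z|\mid Z)\}.$$

Let $k_r(v)$ be the infimum of $\mathcal I(A_1+ve)$ over such $G$, and put $k_r=k_r(0)$. By (A.1), $k_r(v)$ is nonincreasing. By compactness and lower semicontinuity, $k_r$ is attained and $k_r(v)\uparrow k_r$ as $v\downarrow0$. Applying (A.1) to a minimizer gives the upper bound in

$$E\frac{k_r(\tau/|Z|)}{|Z|^2}\ \le\ F_r(\tau)\ \le\ E\frac1{|Z|^2/k_r+\tau^2},\tag{A.10}$$

and the lower bound is immediate. We show that

$$k_r=\pi^2\quad(r\le7),\qquad k_r=\frac{(r-2)(r-3)}{r-5}\quad(r\ge8).\tag{A.11}$$

*The case $r\le7$.* A density $f$ supported in $[-1,1]$ with finite information has $\sqrt f\in H_0^1(-1,1)$. Wirtinger's inequality gives $4\int\{(\sqrt f)'\}^2\ge\pi^2$, with equality for $f(x)=\cos^2(\pi x/2)$. It suffices to realize this density as a spherical marginal in $R^7$, because projection then handles smaller $r$.

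Write $f(x)=\varphi(x^2)$, where $\varphi(v)=\{1+\cos(\pi\sqrt v)\}/2$. Then $\varphi(1)=\varphi'(1)=0$ and $\varphi''(1)=\pi^2/8$. With $z=\pi\sqrt v$,

$$-\varphi'''(v)=\frac{\pi^6}{16}\,\frac{(3-z^2)\sin z-3z\cos z}{z^5}.$$

The numerator of the last fraction vanishes at zero and has derivative $z(\sin z-z\cos z)\ge0$ on $[0,\pi]$. Thus $-\varphi'''\ge0$ on $[0,1]$. Taylor's formula at $v=1$ gives

$$f(x)=\frac{\pi^2}{16}(1-x^2)^2+\frac12\int_0^1\{-\varphi'''(b)\}(b-x^2)_+^2\,db,\qquad|x|\le1.$$

The uniform distribution on the sphere of radius $\sqrt b$ in $R^7$ has marginal density proportional to $(b-x^2)_+^2$. Hence $f$ is the marginal of a mixture of such distributions, as required.

*The case $r\ge8$.* Let $V$ be a coordinate of a uniform point on the unit sphere of $R^r$. Its density is proportional to $(1-x^2)^{(r-3)/2}$, and its location score is $\psi(x)=(r-3)x/(1-x^2)$. A beta integral gives

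$$\mathcal I(V)=E\psi^2(V)=\frac{(r-2)(r-3)}{r-5}.$$

For any spherically symmetric $G$, the variable $A_1$ is distributed as $\sqrt B\,V$, with $B\in[0,1]$ independent of $V$. Use the variational formula with a test function equal to $\psi(cx)$ on $[-1,1]$, and let $c\uparrow1$. Dominated convergence applies because $E(1-V^2)^{-2}<\infty$. We obtain $\mathcal I(A_1)\ge E\Phi(B)$, where

$$\Phi(b)=E(2\psi'-\psi^2)(\sqrt b\,V)=(r-3)\sum_{j\ge0}\{2-(r-7)j\}\,b^j\,EV^{2j}.$$

For $r\ge8$, all coefficients with $j\ge2$ are nonpositive, so $\Phi$ is concave on $[0,1]$. Integration by parts gives $\Phi(1)=\mathcal I(V)$. Also $\Phi(0)=2(r-3)\ge\mathcal I(V)$, again because $r\ge8$. Therefore $\Phi\ge\mathcal I(V)$ throughout $[0,1]$, which proves (A.11).

*The limits.* For every $v>0$, the left side of (A.10) is at least

$$k_r(v)\,E\{|Z|^{-2}1(|Z|\ge\tau/v)\}.$$

For $r=1$, this bound with $v=1$ and the right side of (A.10) are both of order $1/\tau$. For $r=2$, they are asymptotic to $k_2(v)\log(1/\tau)$ and $k_2\log(1/\tau)$, respectively. Letting $v\to0$ proves (i).

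For $r\ge3$, we have $E|Z|^{-2}=1/(r-2)$. Monotone convergence in (A.10) gives $F_r(\tau)\to k_r/(r-2)=g_r$. The function $x/(1+\tau^2x)$ is concave, so Jensen's inequality applied to the right side of (A.10) gives $F_r(\tau)\le1/(\tau^2+1/g_r)$. Since $g_r>1$, it follows that $\mathcal E_r(\tau)\le g_r$ for all $\tau$. This proves (ii). ∎
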